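# WhiteQueen: Exact Quadratic Activity Maximization in Social Networks without the Riccati Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can raise the activity of a social network by prompting its users to act at well-chosen times. For Hawkes dynamics and a quadratic objective, the optimal prompts are known to follow from an $n\times n$ Riccati equation, and one action can change the optimal rates of all $n$ users. Is it possible to act optimally without computing these rates?

We show that it is. We write the optimal control as a sum over paths that move forward and backward in time, and give an online algorithm, WhiteQueen, that samples such paths. Its prompts have exactly the optimal law. After preprocessing that is nearly linear in the size of the network, it spends $O(nT)$ expected real-arithmetic operations over a horizon $T$. This is constant work per action if the average baseline rate is bounded below.

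The bounds hold for a diagonal quadratic objective and any fixed bounded nonincreasing integrable kernel. They require bounded weights and baselines, a bounded spectral norm of the network's response, and a fixed margin from the threshold above which the optimal reward is infinite. Degrees are unrestricted.

The same paths show that the gain from recruiting a set of users is supermodular. Under the same conditions, with a fee for each user, a nearly optimal set can be found in time almost linear in the size of the network. With a cap on the number of users, the exact problem is NP-hard.

## 1 Introduction

Activity in a social network feeds on itself: a post draws replies, and the replies draw more. A platform that pays for a few actions may therefore obtain many. Whom should it recruit, and when should it prompt them?

Farajtabar et al. [9, 10] studied such questions for Hawkes processes, with incentives that are fixed in advance or revised in stages. Zarezade et al. [22, 23] found the optimal feedback policy for an exponential kernel and a quadratic objective. Their algorithm, Cheshire, integrates a Riccati equation for a dense $n\times n$ matrix, which takes order $n^3$ operations per time step with standard solvers. It then spends order $n$ operations on each action. This cost looks hard to avoid, since even in a sparse network an action typically changes the optimal rate of every user.

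In this paper, we remove both costs and keep exact optimality. We rely on the feature that sets the formulation of [22] apart from classical control: the control is the *intensity* of a point process. The platform has to produce events with the right law, but it never has to know their rate. We obtain two results.

**I. When to prompt.** The optimal policy can be run exactly with $O(nT)$ expected operations in total, whatever the number $m$ of edges (Theorem 4). The preprocessing takes $\tilde O((m+n)T^2)$ operations. The kernel may be exponential or a power law, and the network may be supercritical. Under a margin that is uniform in the horizon, and without a terminal reward, the preprocessing drops to $O((m+n)\log n)$. Influence may then vary over time, which [22] left open, and each edge may have its own kernel.

**II. Whom to recruit.** Recruited users are complements: the optimal gain is a supermodular function of the recruited set. Random sampling and one minimum cut give a set whose gain minus fees is nearly optimal (Theorem 6).

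Both algorithms concern diagonal quadratic objectives. Their constants depend on the kernel, on bounds for the weights, baselines and response of the network, and on a margin $\delta$ from the threshold of infinite reward. Section 3 states these conditions.

### 1.1 Further related work

Work on Hawkes control beyond [22, 23] has used reinforcement learning [3, 20] and dynamic programming with near-optimal feedback [8]. For linear-quadratic control on networks, Shin et al. [19] truncate the optimal gain to a neighborhood, which gives a near-optimal controller on graphs of subexponential growth. Zhang et al. [24] approach a static network intervention by sampling and stochastic approximation. We know of no earlier method that runs the optimal policy of [22] exactly at a cost per action sublinear in $n$.

Several ingredients come from elsewhere. Our verification argument completes a square, as in linear-quadratic control of Volterra equations [1, 2]. Riccati equations with positive coefficients are known to describe first passages of fluid queues [18], and the norm of a positive system is known to equal its static gain [16]. Sampling a Neumann series by random walks goes back to von Neumann and Ulam [11]. Making an exact random decision from samples of an unknown quantity underlies the subsampled Zig-Zag process [4] and Bernoulli factories in mechanism design [7]. Attaching a Poisson process of prompts to each action is already part of Cheshire. Our contribution is to sample these processes, and the baseline of the control, without computing their intensities.

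In influence maximization the objective is submodular, and $1-1/e$ is the best possible factor under a cardinality constraint unless P = NP [14]. Control energy need not have a comparable structure as a function of the actuator set [15]. Our selection algorithm follows the pattern of reverse influence sampling [5], with the selection problem of Rhys [17] in place of maximum coverage.

## 2 Preliminaries

Let $\mathcal V$ be a set of $n$ users. An action is a point $x=(i,t)$ of $X=\mathcal V\times[0,T]$, and $t_x$ denotes its time. Integration $dx$ sums over users and integrates over time. "Earlier" and "later" are always strict. Unmarked norms and inner products are those of $L^2(X)$ or of Euclidean space, and matrices and operators carry the induced norm.

The *organic* actions $N$ and the *incentivized* actions $M$ are point processes on $X$, with no two actions at the same time. The platform chooses the intensity $u$ of $M$. The intensity of $N$ is

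$$\lambda(y)=\mu(y)+\int K(y,x)\,(N+M)(dx). \tag{1}$$

The baseline $\mu$ and the influence kernel $K$ are bounded, measurable and nonnegative, and $K(y,x)=0$ unless $y$ is later than $x$. In [22], $K((i,t),(j,s))$ is a multiple of $e^{-\omega(t-s)}$.

We identify kernels with integral operators. The *response* of the network is $R=K+K^2+\cdots$. This kernel is bounded, because $K^k(y,x)\le(\sup K)^k(nT)^{k-1}/(k-1)!$. The uncontrolled mean intensity is $\bar\lambda=\mu+R\mu$.

We use the cluster representation [13]. Start from a Poisson process of immigrants, and let every point produce an independent Poisson process of later children. The result is the linear Hawkes process whose baseline is the immigrant intensity and whose kernel is the offspring intensity.

## 3 Problem Formulation

### 3.1 The activity maximization problem

Each user has reward weights $q_i,f_i\ge0$ and a cost weight $s_i\in(0,\infty]$. Put $p_i=1/s_i$, so that $p_i=0$ marks a user who cannot be prompted. Let $Q,F,S,P$ be the corresponding diagonal operators.

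A control $u\ge0$ is *admissible* if it is predictable, vanishes where $p$ does, and satisfies $\mathbb E\|u\|^2<\infty$. It may be randomized. We maximize

$$J(u)=\frac12\,\mathbb E\left[\int\lambda^2\,d\nu-\langle u,Su\rangle\right],\qquad \nu(dx)=q(x)\,dx+\sum_i f_i\,\delta_{(i,T)}(dx). \tag{2}$$

This is the negative of the loss in [22], with the diagonal matrices used there in practice. Define

$$G(y,x)=\int R(z,y)R(z,x)\,\nu(dz),\qquad \gamma=\|P^{1/2}GP^{1/2}\|.$$

We will see that the optimal reward is finite if $\gamma<1$ and infinite if $\gamma>1$.

### 3.2 Assumptions for the running time

Let $T\ge1$ and $0<\delta\le1$, and let $q,f,p,\mu$ be bounded by a constant $\chi\ge1$. Let $A=(a_{ij})$ be a nonnegative matrix with $m$ nonzero entries. We consider two settings.

**(A) Margin at the given horizon.** For $t>s$, $K((i,t),(j,s))=a_{ij}\kappa(t-s)$, where $\kappa$ is a fixed bounded nonincreasing probability density on $[0,\infty)$. Moreover, $\|R\|\le\chi$ and $\gamma\le1-\delta$.

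**(B) Margin at all horizons.** Here $f=0$ and $K((i,t),(j,s))\le a_{ij}\kappa_{ij}(t-s)$, where the $\kappa_{ij}$ are probability densities on $[0,\infty)$ bounded by $\chi$. The series $R_A=A+A^2+\cdots$ converges, $\|R_A\|\le\chi$, and $\|Q^{1/2}R_AP^{1/2}\|^2\le1-\delta$.

If all $q_i,p_i\ge1/\chi$, the bounds on $\|R\|$ and $\|R_A\|$ follow from the margin. In setting (A), the margin is then the only restriction on the network. Setting (B) also implies $\gamma\le1-\delta$ (Appendix C).

We charge unit cost for a real arithmetic operation (including floor and logarithm), a uniform random number, an evaluation of $K$ or $\mu$, and, in (B), an evaluation of or a draw from $\kappa_{ij}$. The algorithms are given $\chi$ and $\delta$. Constants in $O(\cdot)$ depend only on $\chi$ and, in (A), on $\kappa$.

## 4 Stochastic Optimal Control Algorithm

We first express the optimal control through paths, then show how to sample paths, and finally assemble the algorithm.

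**Definition 1.** Every $x\in X$ has a *forward* copy $x^+$, a *backward* copy $x^-$ and an *incentive* copy $x^\circ$. A *path* is a finite sequence of copies joined by the steps below. Its weight is the product of the weights of its steps.

| Step | From | To | Weight |
|---|---|---|---|
| forward | $x^+$ or $x^\circ$ | $y^+$ | $K(y,x)\,dy$ |
| turn | $x^+$ | $x^-$ | $q(x)$ |
| terminal | $x^+$ or $x^\circ$ | $(i,T)^-$ | $f_i\,K((i,T),x)$ |
| backward | $y^-$ | $x^-$ | $K(y,x)\,dx$ |
| incentive | $y^-$ | $x^\circ$ | $p(x)K(y,x)\,dx$ |

A path follows influence forward to a place where activity is rewarded. It then traces influence backward to a user who could add to that activity, and it may continue from there.

A *loop* at $z$ is a path from $z^\circ$ to a backward point $w^-$, with all points after the first later than $z$. Its weight carries an extra factor $K(w,z)$. Let $W(z)$ be the total weight of the loops at $z$. Loops account for the randomness of the actions, which a convex reward values. They generalize the diagonal term in the control of [22].

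A *rooted path* is a path, possibly of one point, whose first point is weighted by the measure

$$\sigma=\begin{cases}\mu(x)\,dx&\text{on forward points},\\ \tfrac12W(x)\,dx+\sum_i f_i\,\mu(i,T)\,\delta_{(i,T)}&\text{on backward points},\\ \tfrac12p(x)W(x)\,dx&\text{on incentive points}.\end{cases}$$

The optimal control is built from two families of paths:

- $b(y)\,dy$ is the weight of the rooted paths that end at $y^\circ$ and whose other points are all later than $y$.
- For $y$ later than $x$, $\Gamma(y,x)\,dy$ is the weight of the paths from $x^\circ$ to $y^\circ$ whose interior points are all later than $y$. Otherwise $\Gamma(y,x)=0$.

The following theorem needs none of the assumptions of Section 3.2 (proven in Appendix A).

**Theorem 2.** *If $\gamma<1$, then $W$, $b$ and $\Gamma$ are bounded, and the optimal control, unique up to null sets, is*

$$u^*(y)=b(y)+\int\Gamma(y,x)\,(N+M)(dx). \tag{3}$$

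*If $\gamma>1$, then $\sup_uJ(u)=\infty$.*

It is therefore enough to sample Poisson processes with intensities $b$ and $\Gamma(\cdot,x)$. Path weights are not probabilities, and near a hub their sum can grow with $n$. We normalize them with a finite matrix that bounds them.

Divide $[0,T]$ into $r$ cells of length $\tau=T/r$. Group the points into *classes* by user, cell and kind of copy. If $f\ne0$, each terminal point $(i,T)^-$ forms a class of its own. There are $d\le4nr$ classes.

An *envelope* is a nonnegative $d\times d$ matrix $Z$ with a constant-time routine $\mathrm{Step}(x,a')$. For $x$ in class $a$, the routine returns a point of class $a'$ with law equal to the step weight divided by $Z_{aa'}$. With the remaining probability it fails. Good envelopes exist in both settings (proven in Appendix C).

**Lemma 3.** *There is an envelope with $O((m+n)r^2)$ nonzero entries, computable in that time, such that $\|\sum_{k\ge0}Z^k\|\le L$. In setting (A), $r=O(T\delta^{-2})$ and $L=O(\delta^{-2})$. In setting (B), $r=1$ and $L=O(\delta^{-1})$. In both, $K$ and $\mu$ are bounded by a constant $\bar k=O(1)$.*

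Let $g\ge\mathbf 1$ and $h$ be positive vectors indexed by classes, with

$$h\ge g+Zh. \tag{4}$$

We write $h(x)$ for the entry at the class of $x$. Until Section 5 we take $g=\mathbf 1$. The algorithm uses three routines.

**Walk$(x)$.** Start at $x$. At a point of class $a$, stop and return the path with probability $g_a/h_a$. With probability $Z_{aa'}h_{a'}/h_a$, move to class $a'$ by Step. Fail with the remaining probability, or if Step fails.

**Loop$(z)$.** Run Walk$(z^\circ)$. If it returns a loop at $z$, ending at $w^-$, succeed with probability $K(w,z)/\bar k$. Otherwise fail.

**Roots.** Sample a Poisson process with intensity $h\,d\sigma$. The parts involving $\mu$ are sampled by thinning. For the parts involving $W$, draw candidates $z^-$ at rate $\frac12\bar k\,h(z^\circ)h(z^-)$ and candidates $z^\circ$ at rate $\frac12\bar k\,p(z)h(z^\circ)^2$. Keep a candidate if an independent call of Loop$(z)$ succeeds.

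> **Algorithm 1: WhiteQueen**
>
> **Preprocessing.** Build the envelope, a vector $h$ satisfying (4), and an alias table [21] for the choices of Walk at each class.
>
> **At time 0.** Run Walk from every point of Roots. Whenever a returned path ends at an incentive point $y^\circ$ and all its other points are later than $y$, schedule the incentivized action $y$.
>
> **When an action $x$ occurs, organic or incentivized.** Run a Poisson number of independent copies of Walk$(x^\circ)$, with mean $h(x^\circ)$. Whenever a returned path ends at a point $y^\circ$ later than $x$ and all its interior points are later than $y$, schedule $y$.

As in Cheshire, a scheduled action is revealed only when it is due, and intensities refer to the history of revealed actions. Our main result is the following (proven in Appendix D).

**Theorem 4.** *In settings (A) and (B), the process $(N,M)$ produced by WhiteQueen has exactly the law it has under the optimal control $u^*$. The costs are as follows, where the online cost includes the work at time 0 and keeping the schedule in order.*

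| Setting | Preprocessing | Expected online cost over $[0,T]$ |
|---|---|---|
| (A) | $O\big((m+n)T^2\delta^{-6}\log(2nT/\delta)\big)$ | $O(nT\delta^{-10})$ |
| (B) | $O\big((m+n)\delta^{-1}\log(2n/\delta)\big)$ | $O(nT\delta^{-4})$ |

*If the average of $\mu$ is at least $1/\chi$, the expected online cost divided by the expected number of actions is bounded independently of $n$, $m$ and $T$.*

For a fixed horizon and margin, the total cost is thus $O((m+n)\log n)$, against order $n^3$ for the Riccati approach. The time cells cause no discretization error, because they only shape the proposals. We have not optimized the powers of $\delta$.

## 5 Choosing the Users to Incentivize

Suppose that a user must be recruited before she can be prompted. Let $J^*(C)$ be the optimal reward when $p_i$ is set to zero outside $C\subseteq\mathcal V$, and let $\Delta(C)=J^*(C)-J^*(\emptyset)$ be the gain from recruiting $C$. The three results of this section are proven in Appendix E.

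**Proposition 5.** *If $\gamma<1$ when everyone is recruited, there are numbers $w_D\ge0$ such that*

$$\Delta(C)=\sum_{\emptyset\ne D\subseteq C}w_D\qquad\text{for all }C.$$

*In particular, $\Delta$ is nondecreasing and supermodular.*

The routines of Section 4 can sample the sets $D$ in proportion to $w_D$. This reduces recruiting to a minimum cut.

**Theorem 6.** *Assume (A) or (B) with everyone recruited. Let user $i$ charge a fee $\varphi_i\ge0$, write $\varphi(C)=\sum_{i\in C}\varphi_i$, and let $0<\varepsilon<1$. After preprocessing of the order in Theorem 4, a randomized algorithm runs in time $(nT\delta^{-10}\varepsilon^{-2})^{1+o(1)}$ and returns a set $\hat C$. With probability at least $3/4$,*

$$\Delta(\hat C)-\varphi(\hat C)\ \ge\ (1-\varepsilon)\Delta(C)-\varphi(C)-\varepsilon|C|\qquad\text{for all }C\subseteq\mathcal V.$$

A cap on the number of users behaves differently.

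**Proposition 7.** *Maximizing $\Delta(C)$ subject to $|C|\le k$ is NP-hard, even in setting (A) with an exponential kernel, $\chi=1$ and $\delta=1/2$.*

## 6 Conclusions

When the control is an intensity, acting optimally can be much cheaper than maintaining the optimal control. For quadratic activity maximization, under the conditions of Section 3.2, random walks replace the Riccati equation with no loss of reward. The same walks determine whom to recruit.

Our results are theoretical, and we report no experiments. They assume that the model is known, and they use the nonnegativity of the path weights throughout. Tracking losses produce signed weights and need a new idea. The best dependence on $\delta$ also remains open.

## Appendix A: Proof of Theorem 2

Let $u$ be admissible. Since $K$ and $\mu$ are bounded, localization and Gronwall's inequality give $\mathbb EN(X)<\infty$. Put $\xi=N+M-(\lambda+u)\,dx$. For bounded deterministic $v$, the integral of $v$ against $\xi$ up to time $t$ is a square-integrable martingale, and

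$$\mathbb E\Big(\int v\,d\xi\Big)^2=\langle v^2,\mathbb E(\lambda+u)\rangle. \tag{5}$$

Solving (1) pathwise gives

$$\lambda=\bar\lambda+Ru+R\xi. \tag{6}$$

**The case $\gamma>1$.** Since $G\ge0$ pointwise, some unit vector $v\ge0$ has $\langle v,P^{1/2}GP^{1/2}v\rangle>1$. Take the deterministic control $u=\beta P^{1/2}v$. By (6) and Jensen's inequality, $2J(u)\ge\langle u,(G-S)u\rangle$, which tends to infinity with $\beta$.

From now on $\gamma<1$.

**Step 1: path sums.** The paths from $x^\circ$ to $y^\circ$ with no interior incentive point have weight $p(y)G(y,x)\,dy$.

Let $U_x(y)\,dy=U(y,x)\,dy$ be the weight of the nontrivial paths from $x^\circ$ to $y^\circ$ whose points after the first are all later than $x$. It suffices to impose this condition at the incentive points, because between two of them time first rises and then falls. With $G_x=G(\cdot,x)$, the function $U_x$ is therefore the Neumann series solution of

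$$U_x(y)=\mathbf 1\{t_y>t_x\}\,p(y)\,(G_x+GU_x)(y). \tag{7}$$

The series converges in $L^2$, and $\|U_x\|\le\|P\|\|G_x\|/(1-\gamma)$. Since $G$ is bounded, (7) shows that $U$ is bounded. Cutting a loop at its last incentive point gives

$$W(x)=G(x,x)+\langle G_x,U_x\rangle=\|R(\cdot,x)+RU_x\|_\nu^2-\langle U_x,SU_x\rangle, \tag{8}$$

where the second equality uses (7). So $W$ is bounded.

Let $\bar u(y)\,dy$ be the weight of all rooted paths ending at $y^\circ$. Cutting at the incentive points gives

$$\bar u=\sum_{k\ge0}(PG)^kPc=P(c+G\bar u),\qquad c=\int R(z,\cdot)\bar\lambda(z)\,\nu(dz)+\tfrac12(I+R^*)W. \tag{9}$$

Thus $\bar u$ is bounded, and so are $b\le\bar u$ and $\Gamma\le U$. The rooted paths ending at a forward point have density $\bar\lambda+R\bar u$.

**Step 2: two identities.** We claim that

$$U=\Gamma(I+R)(I+U),\qquad \bar u=b+\Gamma\big(\bar\lambda+(I+R)\bar u\big). \tag{10}$$

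Take a path counted by $U(y,x)$. Paths on which another point has time exactly $t_y$ have weight zero, since the last step has a density. Cut the path at its last point $w$, in path order, that is earlier than $y$. Such a point exists because $x$ is earlier than $y$.

The step out of $w$ increases time. Hence $w$ is a forward or incentive point, and the step has the same weight as it would from $w^\circ$. The possible second parts have total weight $\Gamma(y,w)$. The first part is trivial, ends at an incentive point, or ends at a forward point. These cases have weights $I$, $U$ and $R(I+U)$. Concatenation inverts the cut, which proves the first identity.

For the second identity, cut a rooted path in the same way. The paths with no point earlier than $y$ contribute $b$.

**Step 3: completing the square.** For an admissible $u$, define

$$\hat u=\bar u+\int U_x\,\xi(dx),\qquad e=u-\hat u.$$

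Both are predictable and vanish where $p$ does. Let $\Phi(v)=\frac12\|\bar\lambda+Rv+R\xi\|_\nu^2-\frac12\langle v,Sv\rangle$, with $\xi$ held fixed. Then $J(u)=\mathbb E\Phi(u)$, and pathwise

$$\Phi(u)=\Phi(\hat u)+\langle e,\nabla\Phi(\hat u)\rangle-\tfrac12\langle e,(S-G)e\rangle.$$

Where $p(y)>0$, equations (7) and (9) give

$$\nabla\Phi(\hat u)(y)=-\tfrac12\big((I+R^*)W\big)(y)+\int_{t_x\ge t_y}(G_x+GU_x)(y)\,\xi(dx).$$

The last integral has conditional mean zero given the history before $t_y$. Since $\mathbb E\hat u=\bar u$,

$$\mathbb E\langle e,\nabla\Phi(\hat u)\rangle=-\tfrac12\langle W,(I+R)(\mathbb Eu-\bar u)\rangle.$$

By (5), (6) and (8),

$$\mathbb E\Phi(\hat u)=\tfrac12\|\bar\lambda+R\bar u\|_\nu^2-\tfrac12\langle\bar u,S\bar u\rangle+\tfrac12\langle W,\bar\lambda+(I+R)\mathbb Eu\rangle.$$

The terms in $\mathbb Eu$ cancel. Using (9) once more,

$$J(u)=J^*-\tfrac12\mathbb E\langle e,(S-G)e\rangle,\qquad J^*=\tfrac12\|\bar\lambda\|_\nu^2+\tfrac12\langle W,\bar\lambda\rangle+\tfrac12\langle c,\bar u\rangle. \tag{11}$$

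We have $\langle e,(S-G)e\rangle\ge(1-\gamma)\langle e,Se\rangle$. Hence $J(u)\le J^*$, with equality if and only if $u=\hat u$ almost everywhere.

**Step 4: the feedback form.** By (6), $N+M=\bar\lambda+(I+R)(u+\xi)$. So $u$ obeys the feedback rule (3) if and only if $v=u$ solves

$$v=b+\Gamma\bar\lambda+\Gamma(I+R)(v+\xi).$$

This Volterra equation has a bounded kernel, so its solution is pathwise unique. By (10), $\hat u$ solves it. Thus (3) is equivalent to $u=\hat u$.

Finally, (1) and (3) define a linear Hawkes process with bounded baseline and kernel on a finite horizon. Its total count is dominated by a linear birth process with immigration, so $u^*$ is admissible. ∎

## Appendix B: Properties of the Walk

**Lemma 8.** *Let $\Sigma=\sum_{k\ge0}Z^k$ have norm at most $L$, and let $g\ge\mathbf 1$.*

1. *A vector $h\le2\Sigma g$ satisfying (4) can be computed with $O(L\log(2L\|g\|))$ multiplications by $Z$.*
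2. *Walk$(x)$ returns a path ending at $y$ with law equal to its weight times $g(y)/h(x)$.*
3. *The expected cost of Walk$(x)$ is $O(H(x)/h(x))$, where $H=\Sigma h$.*

*Proof.* Entrywise $Z\Sigma\le\Sigma$, so $\|Z\Sigma\|\le L$. For $\beta=1/(2L)$, rearranging nonnegative terms gives

$$\sum_k(1+\beta)^kZ^k=\sum_l(\beta Z\Sigma)^l\,\Sigma,$$

which has norm at most $2L$. Hence $\|Z^k\|\le2L(1+\beta)^{-k}$, and $Z^{k_0}g\le g/2$ for some $k_0=O(L\log(2L\|g\|))$. Put $h=2\sum_{k<k_0}Z^kg$. Then $g+Zh=h-g+2Z^{k_0}g\le h$, which proves the first claim.

A move from class $a$ to class $a'$ has law equal to the step weight times $h_{a'}/h_a$. These ratios telescope, and stopping contributes $g(y)/h(y)$. This proves the second claim.

The probability of making at least $k$ moves is at most $(Z^kh)(x)/h(x)$. Each move takes constant time with alias tables, so summing over $k$ proves the third claim. ∎

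## Appendix C: Proof of Lemma 3

We build the envelope from two nonnegative matrices. The matrix $B$ is indexed by pairs (user, cell). Its entry at $((i,l),(j,l'))$ bounds the integral of $K(y,x)$ in either variable, for every value of the other, where $y$ ranges over $(i,l)$ and $x$ over $(j,l')$. The matrix $B_T$ has an entry at $(i,(j,l'))$ that bounds $K((i,T),x)$ on $(j,l')$.

The entries of $Z$ are the resulting bounds on the step weights in Definition 1. Steps out of a terminal point use $\tau B_T$ in place of $B$.

**Setting (B).** Take $r=1$ and $B=A$. There are no terminal classes, and we set $B_T=0$. To step along an edge, draw a delay from $\kappa_{ij}$ and add it to or subtract it from the current time. Fail if the result is outside $[0,T]$, and otherwise accept with probability $K/(a_{ij}\kappa_{ij})$.

By Young's inequality, the vector of per-user $L^2$ norms of $Kv$ is at most $A$ times that of $v$. Hence $\|R\|\le\|R_A\|\le\chi$ and $\gamma\le1-\delta$. Also $\|A\|\le\chi$, so $K\le\chi^2$.

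**Setting (A).** The operator $K$ is the tensor product of $A$ with convolution by $\kappa$ on $[0,T]$. The norm of this convolution is at least its norm on $[0,1]$, a positive constant. Since $\|K\|\le\|R\|\le\chi$, we get $\|A\|=O(1)$ and $\sup K=O(1)$.

For $y$ in $(i,l)$ and $x$ in $(j,l')$ with $l\ge l'$, put

$$\bar K(y,x)=a_{ij}\,\kappa\big((l-l'-1)_+\,\tau\big),$$

and put $\bar K=0$ if $l<l'$. Then $\bar K\ge K$. Let $B=\tau\bar K$ and $(B_T)_{i,(j,l')}=a_{ij}\kappa((r-l')\tau)$. Step proposes a uniform point of the target class and accepts it with probability equal to $K$ divided by its bound.

Let $K_Tv=(Kv)(\cdot,T)\in\mathbb R^n$, and let $\bar K_T$ be the corresponding operator with kernel $B_T$. In the orthonormal basis of normalized cell indicators, $\bar K$ and $\bar K_T$ have matrices $B$ and $\sqrt\tau B_T$.

Since $\kappa$ is nonincreasing, its oscillations over successive cells telescope. The Schur test and the Cauchy–Schwarz inequality then give

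$$\|\bar K-K\|\le3\tau\kappa(0)\|A\|,\qquad \|\bar K_T-K_T\|\le\sqrt\tau\,\kappa(0)\|A\|,\qquad\|K_T\|\le\sqrt{\kappa(0)}\,\|A\|.$$

For small $\tau$, the series $\sum_k\bar K^k=\sum_l\big((I+R)(\bar K-K)\big)^l(I+R)$ therefore converges and is within $O(\tau)$ of $I+R$.

Now $\sqrt\gamma$ is the norm of the operator

$$v\mapsto\big(Q^{1/2}K(I+R)P^{1/2}v,\ \ F^{1/2}K_T(I+R)P^{1/2}v\big).$$

Replacing $K$ and $K_T$ by their bounds changes this norm by $O(\sqrt\tau)$. Choose $r$ so that $\tau\le 1$ is a sufficiently small multiple of $\delta^2$, within a factor of two. The new squared norm is then at most $1-\delta/2$.

**The bound on $L$.** In both settings, $B_\Sigma=\sum_kB^k$ and $\sqrt\tau B_T$ have norm $O(1)$. Moreover,

$$\bar G=B_\Sigma^\top\big(B^\top QB+\tau B_T^\top FB_T\big)B_\Sigma$$

satisfies $\|P^{1/2}\bar GP^{1/2}\|\le1-\delta/2$.

To bound $\sum_kZ^k$, cut each sequence of classes at its incentive classes. The pieces between consecutive incentive classes sum to $P\bar G$, up to transposition, and

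$$\Big\|\sum_k(P\bar G)^k\Big\|\le1+2\|P\|\|\bar G\|/\delta=O(1/\delta).$$

Any other piece consists of at most one forward run, one turn or terminal visit, and one backward run. The pieces of this kind sum to a matrix of norm $O(1)$, except those that end at a terminal class, which give $O(\|B_T\|)$. Only the last piece can end there. So $L=O((1+\|B_T\|)/\delta)$. In setting (A), $\|B_T\|=O(\tau^{-1/2})=O(1/\delta)$. ∎

## Appendix D: Proof of Theorem 4

**Exactness.** By Lemma 8, Loop$(z)$ succeeds with probability $W(z)/(\bar k\,h(z^\circ))$. Independent thinning shows that Roots is a Poisson process with intensity $h\,d\sigma$.

By independent marking and Lemma 8, the paths returned at time 0 form a Poisson process whose intensity is the weight of rooted paths. The actions scheduled at time 0 are thus Poisson with intensity $b$. In the same way, those scheduled in response to $x$ are Poisson with intensity $\Gamma(\cdot,x)$, using fresh randomness.

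By (1), organic actions arise likewise from $\mu$ and $K(\cdot,x)$. The cluster representation shows that $(N,M)$ has intensities (1) and (3). Theorem 2 gives optimality.

**Preprocessing.** The bounds follow from Lemmas 3 and 8. Alias tables are built in time linear in their size.

**Cost of the walks.** Lemma 8 gives $\|h\|\le2L\sqrt d$ and $\|H\|\le2L^2\sqrt d$. The conditions on times are checked by keeping a running minimum.

Let $\boldsymbol\sigma$ be the vector of the $\sigma$-masses of the classes. The success probability of Loop is at most one, so $W(z)\le\bar k\,h(z^\circ)$. Hence $\|\boldsymbol\sigma\|=O((\tau+1)L\sqrt d)$. We bound three expected costs by the Cauchy–Schwarz inequality.

- Roots, including its calls to Loop, costs $O((\tau+1)\|h\|\|H\|)$.
- The walks from the roots cost $O(\|\boldsymbol\sigma\|\|H\|)$.
- The response to an action $x$ costs $O(H(x^\circ))$. Actions have mean density $\bar\lambda+R\bar u+\bar u$, which is the weight of the rooted paths ending at forward or incentive points. The vector of class masses of these paths is at most $\Sigma^\top\boldsymbol\sigma$. So all responses together cost $O(L\|\boldsymbol\sigma\|\|H\|)$.

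The total is $O(L^4(\tau+1)d)=O(L^4n(T+r))$. By Lemma 3, this is $O(nT\delta^{-10})$ in (A) and $O(nT\delta^{-4})$ in (B).

**Cost of the schedule.** Divide $[0,T]$ into $\lceil nT\rceil$ equal buckets, and keep a sorted list for each. The cost is $O(nT+\sum_lM_l^2)$, where $M_l$ is the number of incentivized actions in bucket $l$. Each bucket has measure at most one in $X$. The martingale isometry and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_lM_l^2\le2\,\mathbb EM(X)+2\,\mathbb E\|u^*\|^2.$$

Since $\|A\|=O(1)$, both $\|K(\cdot,x)\|$ and $\|K(\cdot,x)\|_\nu$ are $O(1)$. By Appendix C, $R$ has norm $O(1)$ as a map from $L^2(X)$ to $L^2(\nu)$. From $R=K+RK$ we get $\|R(\cdot,x)\|_\nu=O(1)$, and then $\|G_x\|=O(1)$.

Equations (7)–(9) now give $\|U_x\|=O(1/\delta)$, $W=O(1/\delta)$ and $\|\bar u\|=O(\sqrt{nT}\,\delta^{-2})$. In particular, the expected number of actions is $O(nT\delta^{-2})$. Since $u^*=\hat u$, equation (5) yields

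$$\mathbb E\|u^*\|^2=\|\bar u\|^2+\int\|U_x\|^2\,\mathbb E(\lambda+u^*)(x)\,dx=O(nT\delta^{-4}).$$

The last claim of the theorem follows from $\mathbb EN(X)\ge\int\mu\ge nT/\chi$. ∎

## Appendix E: Proofs for Section 5

### Proof of Proposition 5

By (9) and (11),

$$J^*=\tfrac12\|\bar\lambda\|_\nu^2+\tfrac12\langle\bar\lambda,R\bar u\rangle_\nu+\tfrac12\langle W,\bar\lambda\rangle+\tfrac14\langle W,\bar u+R\bar u\rangle.$$

The first term does not depend on $p$. The other three are, in order, the total weights of the following *diagrams*.

1. A rooted path that contains an incentive point and ends at a backward point $w^-$, with an extra factor $\mu(w)/2$.
2. A rooted path with no incentive point that ends at a forward point, together with a loop at that point, with a factor $1/2$.
3. A rooted path that contains an incentive point and ends at a forward or incentive point, together with a loop at that point, with a factor $1/4$.

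If the root carries a factor $W$, we expand it as well and count its loop as part of the diagram.

The *support* of a diagram is the set of users $i$ for which its weight has a factor $p_i$. Setting $p=0$ outside $C$ deletes exactly the diagrams whose support is not contained in $C$. Let $w_D$ be the total weight of the diagrams with support $D$. Each function $C\mapsto\mathbf 1\{D\subseteq C\}$ is nondecreasing and supermodular, and so is $\Delta$. ∎

### Proof of Theorem 6

Put $\eta=\varepsilon/3$ and $\theta=3\eta^{-2}\log(4n)$.

**Sampling diagrams.** Keep $h$ and Loop as before. Let $g'(z^+)=g'(z^\circ)=h(z^\circ)$, and let $g'=1$ on backward points. Lemma 8 gives a vector $h'$ and a routine Walk$'$ for $g'$.

Sample roots with intensity $\theta\bar k\,h'\,d\sigma$ by the method of Roots, recording the successful loops. Run Walk$'$ from each root. The returned rooted paths are Poisson, with intensity $\theta\bar k$ times their weight times the value of $g'$ at their end.

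Keep a path of type 1 with probability $\mu(w)/(2\bar k)$. For a path of type 2 or 3, call Loop at its end, and on success keep the diagram with probability $1/2$ or $1/4$ respectively. Discard all other paths. The diagrams that remain form a Poisson process with intensity $\theta$ times their weight.

We have $\|h'\|=O(L^2\sqrt d)$ and $\|\Sigma h'\|=O(L^3\sqrt d)$. As in Appendix D, the roots, the walks and the final loops have expected cost

$$O\Big(\theta\big[(\tau+1)\|h'\|\|H\|+\|\boldsymbol\sigma\|\|\Sigma h'\|+L\|\boldsymbol\sigma\|\|H\|\big]\Big)=O(\theta\,nT\delta^{-10}).$$

We abort if the cost exceeds ten times this bound, which happens with probability at most $1/10$.

**Concentration.** Let $Y(C)$ count the sampled diagrams with nonempty support contained in $C$. It is Poisson with mean $\theta\Delta(C)$.

For a Poisson variable $Y$ with mean $a$, the bounds $\mathbb Ee^{\pm\eta Y}\le e^{a(\pm\eta+\eta^2)}$ give $\Pr(|Y-a|>\eta a+z)\le2e^{-\eta z}$. Take $z=\eta\theta|C|$ and sum over all nonempty $C$. Except with probability $2\sum_{k\ge1}n^k(4n)^{-3k}\le2/63$,

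$$|Y(C)/\theta-\Delta(C)|\le\eta\,(\Delta(C)+|C|)\qquad\text{for all }C. \tag{12}$$

**Optimization.** Put $\pi_i=\lceil\theta(\eta+(1+\eta)\varphi_i)\rceil$, and let $\hat C$ maximize

$$\Psi(C)=\frac{Y(C)-\sum_{i\in C}\pi_i}{\theta(1+\eta)}.$$

Since $1/\theta\le\eta$, inequality (12) implies

$$(1-2\eta)\Delta(C)-3\eta|C|-\varphi(C)\ \le\ \Psi(C)\ \le\ \Delta(C)-\varphi(C).$$

The guarantee follows from $\Psi(\hat C)\ge\Psi(C)$.

Maximizing $\Psi$ is a minimum cut problem [17]. Join a source to each diagram with nonempty support, with capacity 1. Join each diagram to the users in its support, with capacity $Y(\mathcal V)+1$. Join user $i$ to a sink, with capacity $\min(\pi_i,Y(\mathcal V)+1)$. The users on the source side of a minimum cut maximize $\Psi$.

The size of this graph is at most of the order of the sampling cost. A minimum cut in a directed graph with $E$ edges and polynomially bounded integer capacities can be found with high probability in time $E^{1+o(1)}$ [6]. Allowing it failure probability $1/10$, the three failure probabilities sum to less than $1/4$. ∎

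### Proof of Proposition 7

Finding a $k$-clique in a regular graph is NP-hard, by complementation from independent set in cubic graphs [12]. Given a regular graph with $n_0\ge4$ vertices, create a user for each vertex and each edge. Set $a_{ev}=1/n_0$ when $v$ is an endpoint of $e$. Give edge users $q_e=\mu_e=1$ and vertex users $p_v=p\le1$. Set all other entries of $A,q,f,p,\mu$ to zero, and take $T=1$ and $\kappa(t)=e^{-t}$.

Then $A^2=0$ and $\|A\|^2\le2/n_0\le1/2$, so (A) holds with $\chi=1$ and $\delta=1/2$. Only vertex users contribute to supports.

By regularity, all singleton coefficients equal a common value $w_1$, and all coefficients of adjacent pairs equal a common value $w_2$. Nonadjacent vertices influence disjoint sets of users, so their pair coefficient is zero. For an edge $e=\{v,v'\}$, the diagrams

$$e^+\to e^-\to v^\circ\to e^+\to e^-\to v'^\circ\to e^+\to e^-$$

show that $w_2=\Omega(p^2n_0^{-4})$.

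Supports of size at least three have total weight at most $p^3$ times the value of $J^*$ at $p=1$. By (7)–(9) and (11), that value is polynomial in $n_0$. For a small enough inverse polynomial $p$, we therefore have

$$\Delta(C)=w_1|C|+w_2\big(\mathrm{edges}(C)+\rho_C\big),\qquad0\le\rho_C<1,$$

for every set $C$ of vertices, where $\mathrm{edges}(C)$ counts the edges inside $C$. Since $\Delta$ is nondecreasing, an optimal set can be completed to exactly $k$ vertices. It then spans the largest possible number of edges, so it is a clique whenever a $k$-clique exists. ∎
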